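# Sampling, Not Smoothing: The Worst-Case Generalization of Random Weight Perturbation and Its Mixed Variant

Claude

*Autonomous unpublished manuscript*

## Abstract

Random weight perturbation (RWP) is usually credited with improving generalization by smoothing the loss. Its mixed variant, m-RWP, adds an unperturbed gradient and can be smoother at the same convergence floor. We ask whether smoothness ranks these methods as their generalization gaps do. For Lipschitz smooth non-convex losses, in the worst case, it does not. We determine the worst-case gap of RWP with any number of perturbations per step, up to a constant in the main regimes and up to a factor $\log^{3/2}n$ otherwise. With $n$ examples, single-sample RWP can first overfit after $\Theta(n^{2/3})$ steps, exact descent on the same smoothed loss after $\tilde\Theta(n^{1/2})$ steps, and m-RWP after $\Theta(\log n)$ steps. In over-parameterized problems with a non-vacuous convergence floor, exact descent and m-RWP have the same worst-case gap as plain SGD up to constants. The protection that RWP offers there comes from its sampling noise.

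## 1 Introduction

Over-parameterized models can memorize their training data, and weight perturbation is a cheap way to discourage this. RWP evaluates each gradient at a randomly perturbed copy of the weights. It is thus a stochastic gradient method for the smoothed objective $L^{\rm Bayes}(w)=\mathbb E\,L(w+\epsilon)$, where $\epsilon\sim\mathcal N(0,\sigma^2I)$.

Li et al. (2024) describe a trade-off in the choice of $\sigma$. A larger $\sigma$ gives a smoother objective, but raises the non-vanishing term, or *floor*, in their convergence bound. They propose m-RWP, which descends $L^{\rm m}=\lambda L^{\rm Bayes}+(1-\lambda)L$, and show that it can have a better smoothness constant at the same floor. Following Bisla et al. (2022), they use smoothness as a proxy for generalization.

In this paper we put the generalization gap itself in place of the proxy. **At the same convergence floor, which generalizes best: RWP, m-RWP, or exact descent on $L^{\rm Bayes}$?** Smoothness ties RWP with exact descent and can put m-RWP first. We show that the worst-case gap puts RWP first, by a factor polynomial in $n$.

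Our contributions are as follows.

- We prove upper and lower bounds on the gap of RWP with $K$ perturbations per step, for every dimension and batch size. The gap grows like $\sqrt K$ until it saturates, although the objective does not depend on $K$.
- We give a dimension-free bound, polynomial in the training time, for exact descent on $L^{\rm Bayes}$. It concerns the original loss at the unperturbed weights and has no curvature term.
- We prove that m-RWP with any fixed $\lambda<1$ can overfit in logarithmic time, for every $\sigma$. With the preceding results, this determines the worst-case trade-off up to constants for over-parameterized problems.

## 2 Related Work

**Generalization of RWP.** The closest analysis is that of Bisla et al. (2022). They insert the smoothness constant of $L^{\rm Bayes}$ (Duchi et al., 2012) into the stability bound of Hardt et al. (2016), with steps of size $O(1/t)$. This treats the smoothed gradient as exact, and for constant or cosine schedules the argument gives bounds exponential in the training time. Leblanc et al. (2026) find empirically, with per-example noise, that averaging more perturbations does not reduce test error.

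**Noise and Stability.** Bounds for Langevin methods use noise that remains in the iterates (Mou et al., 2018). Bounds based on virtual noise pay a sharpness term to remove it (Neu et al., 2021; Wang and Mao, 2022). RWP is equivalent to anticorrelated noise injection (Orvieto et al., 2022), which Koloskova et al. (2023) identify as one of the private matrix mechanisms of Denisov et al. (2022). Such mechanisms generalize (Bassily et al., 2016). Our preparatory Theorem 1 adapts this known reasoning. Our main results are Theorems 2–4.

**Lower Bounds.** Gradient descent can be unstable on non-convex losses (Charles and Papailiopoulos, 2018) and can overfit non-smooth convex ones (Amir et al., 2021; Schliserman et al., 2024). We take the use of error-correcting codes from Feldman (2016), and the idea of linking a record of the sample to a codeword from Burla and Livni (2026). We also use a fingerprinting identity (Dwork et al., 2015). Emulation of circuits by gradient methods appears in Abbe and Sandon (2020). Our instances must be smooth, finish in logarithmic time, and withstand the perturbations.

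## 3 Preliminary

Let $S=(z_1,\dots,z_n)\sim\mathcal D^n$ and let $\ell(w;z)$ be a loss on $w\in\mathbb R^d$. Write $L_{\mathcal D}$, $L_S$ and $L_B$ for its population, sample and batch averages. We study

$$w_{t+1}=w_t-\gamma_t\Big[\frac{\lambda}{K}\sum_{r=1}^K\nabla L_{B_t}(w_t+\epsilon_{t,r})+(1-\lambda)\nabla L_{B'_t}(w_t)\Big],\qquad 0\le t<T. \tag{1}$$

The perturbations $\epsilon_{t,r}\sim\mathcal N(0,\sigma^2I)$ and the batches $B_t,B_t'$ are independent. Each batch is a uniform $b$-element subset of the sample. For $K=\infty$, the average over $r$ is an expectation.

RWP is the case $\lambda=1$, *exact descent* is $\lambda=1$ with $K=\infty$, m-RWP is $0<\lambda<1$, and SGD is $\lambda=0$.

**Assumption 1 (Lipschitz continuity and smoothness).** Every $\ell(\cdot;z)$ is $\alpha$-Lipschitz and has a $\beta$-Lipschitz gradient.

**Assumption 2 (Schedule).** With $\tau=\sum_t\gamma_t$, we have $0\le\gamma_t\le2\tau/T$ and $bT\ge n$.

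Assumption 2 covers constant and cosine schedules that run for at least one epoch. The weights travel at most $\alpha\tau$. We define

$$R=\frac{\alpha\tau}{\sigma},\qquad G_{\lambda,K}=\frac1{\alpha^2\tau}\sup_{\ell,\mathcal D,w_0}\mathbb E\big[L_{\mathcal D}(w_T)-L_S(w_T)\big].$$

Lipschitz continuity alone gives $G_{\lambda,K}\le2$. We say that a method *can overfit* when $G_{\lambda,K}$ is of constant order. The letters $c,C$ denote positive absolute constants, and $c_\lambda,C_\lambda$ depend only on $\lambda$.

## 4 Sampled Perturbation v.s. Expected Perturbation

| Method | Smoothness of the objective | Steps until it can overfit |
|---|---|---|
| SGD | $\beta$ | $\Theta(\log n)$ |
| m-RWP, $K=1$ | $\min\{\lambda\alpha/\sigma+(1-\lambda)\beta,\ \beta\}$ | $\Theta(\log n)$ |
| Exact descent | $\min\{\alpha/\sigma,\ \beta\}$ | $\tilde\Theta(n^{1/2})$ |
| RWP, $K=1$ | $\min\{\alpha/\sigma,\ \beta\}$ | $\Theta(n^{2/3})$ |

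*Table 1: Consequences of Theorems 1–4 for full batches and $d\ge n\log^3n$, with $\alpha,\beta,\sigma,\lambda$ and the step size fixed.*

We start with the bound that sampling provides.

**Theorem 1 (Stability from sampling).** For $K<\infty$ and $\lambda\in[0,1]$,

$$G_{\lambda,K}\le 2e^{(1-\lambda)\beta\tau}\,\frac{1+R\sqrt{KT}}{n}.$$

The proof is in Appendix A. This bound says nothing about exact descent, which needs a different argument.

**Theorem 2 (Generalization of RWP).** If $R\ge1$, then for every $1\le K\le\infty$,

$$G_{1,K}\le C\min\Big\{1,\ \sqrt{\frac dn},\ \frac{R\sqrt{KT}}n,\ \frac R{\sqrt n}\Big\}.$$

**Theorem 3 (Lower bound for RWP).** Suppose $n\ge C$, $d\ge2$, $\min\{T,\beta\tau\}\ge C\log n$ and $R\ge C\log^{3/2}n$. Then for every $1\le K\le\infty$,

$$G_{1,K}\ge c\min\Big\{1,\ \sqrt{\frac dn},\ \frac{R\sqrt{KT}}n,\ \frac R{\sqrt n\log^{3/2}n}\Big\}.$$

The case $\sigma=0$, $R=\infty$ is included.

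The proofs are in Appendices B–D. We make three remarks.

1. The bounds match up to a constant whenever $KT\le n/\log^3n$ or $\min\{d,n\}\le R^2/\log^3n$. Otherwise they differ by a factor $O(\log^{3/2}n)$.
2. The argument through smoothness gives a bound of order $e^{\min\{R,\beta\tau\}}/n$. Under the hypotheses of Theorem 3 that bound is vacuous.
3. Smoothness predicts no benefit when $\sigma\le\alpha/\beta$. The actual gap has no such threshold.

**How the hard instance works.** Unstable coordinates first extract $k$ signs from the sample. Their growth rate starts low, so that the perturbations average out over a constant fraction of training, and then rises sharply. Gradient descent next evaluates a circuit that encodes the signs in an error-correcting code. Changing one sign now moves the output a distance of order $\alpha\tau$, so a Lipschitz loss can reward each sign at full scale.

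## 5 Mixing and the Trade-off between Generalization and Convergence

### 5.1 The Cost of the Unperturbed Gradient

By Theorem 1, the sampling guarantee survives mixing while $(1-\lambda)\beta\tau=O(1)$. For fixed $\lambda<1$, it is lost after logarithmic time.

**Theorem 4 (Overfitting of m-RWP).** Fix $\lambda\in[0,1)$. Suppose $n\ge C_\lambda$, $d\ge n\log^3n$ and $\min\{bT/n,\beta\tau\}\ge C_\lambda\log n$. Then $G_{\lambda,K}\ge c_\lambda$ for every $\sigma>0$ and every $1\le K\le\infty$.

The proof is in Appendix E. In high dimension, a smooth loss can tell perturbed weights from unperturbed ones by the norm of some unused coordinates. It can then amplify the sample through the unperturbed gradient alone, until the signal exceeds the noise.

### 5.2 Comparison at the Same Floor

The floor in the convergence bounds of Li et al. (2024) is $\varepsilon^2=2\beta^2\lambda^2\sigma^2d$. We use it, as they do, to calibrate $\sigma$ across methods. It bounds a squared gradient norm, so it is informative only if $\varepsilon\le\alpha$.

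**Corollary 1 (The worst-case trade-off).** Fix $\lambda\in(0,1)$ and assume the hypotheses of Theorem 4, with $C_\lambda$ large enough. Give each method the $\sigma$ that makes its floor equal to $\varepsilon^2\le\alpha^2$. Then for every $1\le K\le\infty$,

$$G_{1,K}=\Theta\Big(\min\Big\{1,\ \frac{\alpha\beta\tau\sqrt{dKT}}{\varepsilon n}\Big\}\Big),\qquad G_{\lambda,K}=\Theta_\lambda(1).$$

*Proof.* For RWP, $R=\alpha\beta\tau\sqrt{2d}/\varepsilon\ge\sqrt n\log^{3/2}n$. Apply Theorems 2–4. ∎

For example, take $\varepsilon/\alpha$ constant and $T,\beta\tau$ polylogarithmic. Single-sample RWP then resists overfitting until $d=\tilde\Theta(n^2)$. Exact descent, m-RWP and SGD can all overfit at $d=\tilde\Theta(n)$.

**The smoother objective can be worse.** Lemma 1 of Li et al. (2024) assumes $\alpha<\beta\sigma<2\alpha$. For suitable $\lambda$, it gives $L^{\rm m}$ at scale $\sigma/\lambda$ a better smoothness constant than $L^{\rm Bayes}$ at scale $\sigma$. In that setting, take full batches, $d\ge n\log^3n$, and $T,\beta\tau$ large multiples of $\log n$. Theorems 1 and 4 give $G_{1,1}=O(\log^{3/2}n/n)$ and $G_{\lambda,1}=\Omega(1)$.

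### 5.3 Adaptive Perturbation

The other proposal of Li et al. (2024) keeps the sampling guarantee. In their element-wise adaptive RWP, coordinate $j$ is perturbed with variance $\sigma^2/a_{t,j}$, where

$$a_{t,j}^2=1+\eta_{\rm a}\sum_{r<t}\beta_{\rm a}^{t-r-1}g_{r,j}^2$$

and $g_r$ is the perturbed gradient at step $r$.

**Proposition 1 (Stability of adaptive RWP).** Let $\Gamma^2=1+\eta_{\rm a}\alpha^2/(1-\beta_{\rm a})$. With these variances,

$$G_{1,K}\le\frac2n\Big(1+\Gamma\sqrt{KT}\,\big(R+\sqrt{n/b}\,\big)\Big).$$

The proof is in Appendix A.

## 6 Conclusion

In the worst case, RWP resists overfitting because the loss sees the weights only through a limited number of noisy copies. Drawing more copies weakens this protection, and a fixed share of unperturbed gradient removes it.

Our hard losses are engineered and need not lie in $[0,1]$. They do not contradict the gains that Li et al. (2024) measure on neural networks, but they show that Lipschitz continuity and smoothness cannot guarantee those gains. We leave open the remaining $\log^{3/2}n$ factor, the tight rates for bounded losses, and filter-wise perturbations.

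## A Proof of Theorem 1 and Proposition 1

Let $S,S'$ differ in example $i$. By the standard exchange argument (Hardt et al., 2016), it suffices to couple the two runs and bound $\alpha\,\mathbb E\|w_T-w_T'\|$. Give both runs the same batches and condition on them. Put

$$\pi_t=\frac{\lambda\mathbf 1[i\in B_t]+(1-\lambda)\mathbf 1[i\in B_t']}{b},\qquad\text{so that }\ \mathbb E\pi_t=\frac1n.$$

Call the array of perturbed weights $(w_t+\epsilon_{t,r})_{t,r}$ the *transcript*. It determines the iterates. If the same array is fed to both recursions, then

$$\|w_{t+1}-w'_{t+1}\|\le(1+(1-\lambda)\beta\gamma_t)\|w_t-w_t'\|+2\alpha\gamma_t\pi_t.$$

All these distances are therefore at most $\Delta=2\alpha e^{(1-\lambda)\beta\tau}\sum_t\gamma_t\pi_t$.

By the chain rule, the KL divergence between the laws of the transcripts is at most $KT\Delta^2/(2\sigma^2)$. By Pinsker's inequality, they can be coupled to differ with probability at most $\sqrt{KT}\Delta/(2\sigma)$. The outputs are always within $2\alpha\tau$, so

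$$\mathbb E\|w_T-w_T'\|\le\Delta\big(1+R\sqrt{KT}\big).$$

Averaging over the batches proves Theorem 1.

For Proposition 1, a common transcript gives $\|g_t-g_t'\|\le2\alpha\pi_t$. We have $1\le a_{t,j}\le\Gamma$, and the reverse triangle inequality gives

$$\sum_{t,j}(a_{t,j}-a'_{t,j})^2\le4\Gamma^2\sum_t\pi_t^2.$$

Since $x-1-\log x\le(x-1)^2/x$,

$$\mathrm{KL}\big(\mathcal N(m,\sigma^2/a)\,\|\,\mathcal N(m',\sigma^2/a')\big)\le\frac{(a-a')^2}2+\frac{\Gamma(m-m')^2}{2\sigma^2}.$$

The transcripts can thus be coupled to differ with probability at most $\sqrt{\Gamma KT}\Delta/(2\sigma)+\Gamma(K\sum_t\pi_t^2)^{1/2}$. Conclude as before, using $\mathbb E\sum_t\pi_t^2=T/(bn)$. ∎

## B Proof of Theorem 2

Take $w_0=0$ and let $\mathcal W$ be the ball of radius $\alpha\tau$. The process $Z_w=L_{\mathcal D}(w)-L_S(w)$ is centered and $2\alpha$-Lipschitz. By Hoeffding's lemma, its increments have sub-Gaussian norm at most $C\alpha\|w-w'\|/\sqrt n$. Talagrand's comparison inequality (Vershynin, 2018, Corollary 8.6.3) then gives, for every fixed bounded set $\mathcal K$,

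$$\mathbb E\sup_{w\in\mathcal K}Z_w\le\frac{C\alpha}{\sqrt n}\,\mathbb E\sup_{w\in\mathcal K}\langle\mathbf g,w\rangle,\qquad\mathbf g\sim\mathcal N(0,I). \tag{2}$$

Taking $\mathcal K=\mathcal W$ gives the term $\sqrt{d/n}$. By Theorem 1, it remains to prove the bound $CR/\sqrt n$ when $KT\ge n$. We show that $w_T$ lies near a fixed set of small Gaussian width.

We use the PAC-Bayes change of measure. Let $X$ be a random field with $\mathbb Ee^{uX(y)}\le e^{u^2v^2/2}$ for all $y$ and all $u>0$. For $w\in\mathcal W$, the Donsker–Varadhan inequality gives

$$u\,\mathbb E_\epsilon X(w+\epsilon)\le R^2/2+\log\mathbb E_\epsilon e^{uX(\epsilon)}.$$

Jensen's inequality with $u=R/v$ yields

$$\mathbb E\sup_{w\in\mathcal W}\mathbb E_\epsilon X(w+\epsilon)\le vR. \tag{3}$$

Let $g_S(w)=\mathbb E_\epsilon\nabla L_S(w+\epsilon)$, and define $g_{\mathcal D}$ likewise. We apply (3) twice.

First take $X(y)=\|\nabla L_S(y)-\nabla L_{\mathcal D}(y)\|-\alpha/\sqrt n$. It has non-positive mean and bounded differences $2\alpha/n$, so $v=\alpha/\sqrt n$ is admissible. Hence

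$$\mathbb E\sup_{\mathcal W}\|g_S-g_{\mathcal D}\|\le\alpha(1+R)/\sqrt n.$$

Next take $X(y)=-\langle\mathbf g,\nabla L_{\mathcal D}(y)\rangle$ with $v=\alpha$. This shows that the fixed set $\mathcal K=-\tau\,\mathrm{conv}\,g_{\mathcal D}(\mathcal W)$ has Gaussian width at most $\alpha\tau R$.

The point $\bar w=-\sum_t\gamma_tg_{\mathcal D}(w_t)$ lies in $\mathcal K$. The bracket in (1) differs from $g_S(w_t)$ by a martingale difference with second moment at most $\alpha^2(1/b+1/K)$. Since $\sum_t\gamma_t^2\le2\tau^2/T$ and $bT,KT\ge n$,

$$\mathbb E\|w_T-\bar w\|\le\alpha\tau(3+R)/\sqrt n.$$

Finally, $Z_{w_T}\le\sup_{\mathcal K}Z_w+2\alpha\|w_T-\bar w\|$, and (2) completes the proof. ∎

## C The Hard Instances

This appendix contains the part common to Theorems 3 and 4. Throughout, $n$ is large, $1\le k\le n$ and $0<U\le1/2$.

### C.1 From Learning Signs to a Gap

For $p\in[-U,U]^k$, let $\mathcal D_p$ be the law of $z=(j,y)$, where $j$ is uniform on $[k]$ and $y\in\{\pm1\}$ has conditional mean $p_j$. Let $n_j$ count the examples with feature $j$.

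**Lemma 1 (Fingerprinting).** Suppose an algorithm maps $S$ to $Q\in[-C_2,C_2]^k$, and $\operatorname{sign}(p_j)\,\mathbb E_pQ_j\ge c_2$ whenever $|p_j|=U$. Then for some $p$,

$$\mathbb E_p\Big[\frac1n\sum_iy_iQ_{j_i}-\frac1k\sum_jp_jQ_j\Big]\ge\frac{3c_2k}{4nU}-C_2U\sqrt{\frac{k-1}n}.$$

*Proof.* Differentiating the likelihood gives

$$(1-p_j^2)\,\partial_{p_j}\mathbb E_pQ_j=\mathbb E_p\Big[Q_j\sum_{i:\,j_i=j}(y_i-p_j)\Big].$$

Draw the $p_j$ independently with density proportional to $1/(1-p_j^2)$ on $[-U,U]$. The normalizer is at most $8U/3$, so the left side averages to at least $3c_2/(4U)$. Sum over $j$ and divide by $n$. The remaining term is $\sum_jp_j\mathbb E_p[Q_j(n_j/n-1/k)]$. By Cauchy–Schwarz, its absolute value is at most $C_2U\sqrt{(k-1)/n}$. ∎

### C.2 The Loss

We use the codes of Spielman (1996), which have parity encoding circuits of linear size and logarithmic depth, with fan-out reduced as in Hoover et al. (1984). They give constants $C_0,\delta_0>0$ and, for each $k$, a circuit with the following properties.

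- It has $N\le C_0k$ nodes, the first $k$ being inputs, and depth at most $C_0\log(2k)$.
- Every other node, called a *gate*, is the product of at most two distinct earlier nodes. Each node feeds at most two gates.
- The vectors $\zeta(a)\in\{\pm1\}^N$ of node values for distinct inputs $a\in\{\pm1\}^k$ differ in at least $\delta_0N$ places.

For $k=1$ take $N=1$. Write $u'\to u$ when $u'$ feeds $u$.

Fix smooth, odd, nondecreasing functions $\phi$ and $\psi$. Let $\phi(x)=x$ on $[0,4]$, with $\phi$ constant on $[5,\infty)$ and $|\phi|\le5$. Let $\psi=0$ on $[0,2]$ and $\psi=1$ on $[3,\infty)$. Put $\chi(x)=\psi(x/2)$ and $g=\phi^2/2$.

Fix a smooth $\omega:\mathbb R\to[0,1]$ with $\omega(1)=1$ that vanishes on $(-\infty,1-\delta_0/2]$. Choose constants $\kappa,\eta\in(0,1/4]$ with

$$\kappa\|\omega'\|_\infty\|\psi'\|_\infty\le\tfrac14,\qquad 2\eta\|\chi'\|_\infty\le\tfrac14.$$

Let $H=C_H\log n$ with $C_H\ge100$ sufficiently large, and let $M=H/48$. For $x\in\mathbb R^N$ define

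$$V(x)=\sum_u\int_0^{x_u}\psi+\sum_{u>k}\phi(x_u)\prod_{u'\to u}\chi(x_{u'}),$$

$$r_j(x)=\kappa NM\sum_aa_j\,\omega\Big(\frac1N\sum_u\zeta_u(a)\,\psi(x_u/M)\Big),\qquad q_j(x)=\sqrt k\,x_j+r_j(x),$$

$$F(x,v;j,y)=P(x_1,\dots,x_k,v)+V(x)+y\,q_j(x).$$

Here $V$ evaluates the circuit and $r_j$ reads input $j$ from the codeword. The *amplifier* $P$, with auxiliary coordinates $v$, is chosen in Appendices D and E. It will be $C\sqrt k$-Lipschitz and $C$-smooth.

For $\Psi\in[-1,1]^N$ and $a\ne a'$, we have $\langle\Psi,\zeta(a)+\zeta(a')\rangle\le2(1-\delta_0)N$. The summands of $r_j$ therefore have disjoint supports. It follows that $|\partial_ur_j|\le1/4$, that $\partial_ur_j=0$ when $|x_u|\le4$, and that $\|\nabla^2r_j\|\le C/M$.

The partial derivatives of $V$ are bounded, and each row of its Hessian has boundedly many nonzero entries, all bounded. So $F$ is $C_1\sqrt k$-Lipschitz and $C_1$-smooth, for an absolute $C_1\ge1$ independent of $C_H$.

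Now set

$$\ell(w;z)=-\frac{H\rho^2}\tau F(w/\rho;z),\qquad\rho=\frac{\alpha\tau}{C_1H\sqrt k},$$

ignoring any spare coordinates. Assumption 1 holds if $\beta\tau\ge C_1H$. In the variables $(x,v)=w/\rho$, recursion (1) is ascent on $F$. Its steps are $h_t=H\gamma_t/\tau\le2H/T$, and its perturbations are

$$\xi\sim\mathcal N(0,s^2I),\qquad s=C_1H\sqrt k/R.$$

Write $H_t=\sum_{r<t}h_r$, so that $H_T=H$. Let $t_*$ be the first $t$ with $H_t\ge H/2$. We call the points at which gradients are evaluated *queries*.

Initialize the input coordinates independently and uniformly in $[-1/n,1/n]$, and all other coordinates at zero. The scores $Q_j=q_j(x_T)/(kH)$ always satisfy $|Q_j|\le C_2$ for an absolute $C_2$. The gap equals $\alpha^2\tau/C_1^2$ times the left side of Lemma 1. A deterministic initial point can be fixed at the end by averaging.

### C.3 What the Amplifier Must Do

Put $\varrho=2s\sqrt{C_1H}$ and $\upsilon=UH/\sqrt k$. We will arrange that

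$$T\ge2H,\qquad\beta\tau\ge C_1H,\qquad\varrho\le\eta/2,\qquad\upsilon\le\eta/8. \tag{4}$$

**Bounded perturbations.** Define a *modified run* by clipping each $x$-coordinate of each perturbation to $[-\varrho,\varrho]$, and altering its $v$-part as specified later. A perturbation will be changed with probability at most $Cne^{-2C_1H}$. By smoothness and Grönwall's inequality, for every $K\le\infty$, the two outputs differ in expectation by at most

$$2C_1\sqrt k\,He^{C_1H}\cdot Cne^{-2C_1H}.$$

Thus $\mathbb EQ_j$ changes by $o(1)$. From now on we analyze the modified run.

**The direct effect of the data.** Let $\bar m_j$ be the sample average of $y_i\mathbf 1[j_i=j]$. Let $m_{t,j}$ be its batch average at step $t$, with weights $\lambda$ and $1-\lambda$ on the two batches. Define

$$D_{t,j}=\sqrt k\sum_{r<t}h_rm_{r,j},\qquad\mathcal E=\Big\{\max_{t,j}|D_{t,j}|\le\eta/4\Big\}.$$

We claim that $\mathbb P(\mathcal E^c)=o(1)$. The mean of $D_{t,j}$ is at most $\upsilon\le\eta/8$ in absolute value. Its fluctuation is $\sqrt kH_t(\bar m_j-p_j/k)$ plus a martingale due to batching.

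A sum of independent centered terms bounded by $B$, with total variance $\Sigma$, has fourth moment at most $3\Sigma^2+B^2\Sigma$. At $t=T$, the first part has $B\le2H/\sqrt n$ and $\Sigma\le H^2/n$.

For the second part, convexity lets us treat one batch sequence at a time. Sampling with replacement can only increase convex moments (Hoeffding, 1963, Theorem 4). Given $S$, we may therefore use $B\le4H/\sqrt n$ and $\Sigma\le(2H^2/n)(kn_j/n)$.

Since $\mathbb E(kn_j/n)^2\le2$, both fourth moments are $O(H^4/n^2)$. Doob's inequality and a union bound give $\mathbb P(\mathcal E^c)\le CH^4/n$, proving the claim.

Set $\tilde x_{t,j}=x_{t,j}-x_{0,j}-D_{t,j}$ for inputs, and $\tilde x_{t,u}=x_{t,u}$ for gates. On $\mathcal E$, each $x$-coordinate of the iterate and of every query is within $\eta$ of $\tilde x_t$. Input $j$ *escapes* at the first step $\nu_j$ with $|\tilde x_{t,j}|>1$. Let $a_j$ be its sign at that step.

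**Lemma 2.** There is an absolute $\delta>0$ with the following property. Assume (4), and suppose that for every $p$:

- **(P1)** At each query, $x_j\,\partial_{x_j}P\ge0$. If also $H_t\ge H/2$ and $\frac12\le|x_j|\le3$, then $|\partial_{x_j}P|\ge\frac14$.
- **(P2)** $\mathbb P(\mathcal E,\ \max_j\nu_j>t_*)\le2/n$.
- **(P3)** If $|p_j|=U$, then $\mathbb P(\mathcal E,\ \nu_j\le t_*,\ a_j\ne\operatorname{sign}p_j)\le\delta$.

Then

$$G_{\lambda,K}\ge\frac{ck}{nU}-CU\sqrt{\frac{k-1}n}. \tag{5}$$

*Proof.* Fix a run in $\mathcal E$ in which all inputs escape by $t_*$, and write $\zeta=\zeta(a)$. We show by induction on time that $\zeta_u\tilde x_{t,u}$ is nondecreasing, from the start for gates and from $\nu_u$ for inputs.

Under the induction hypothesis, every query satisfies $\zeta_u\psi(x_u)\ge0$ and $\zeta_u\chi(x_u)\ge0$ for all nodes. It also satisfies $\zeta_o\phi(x_o)\ge-\eta$ for all gates $o$. Since $\zeta_o=\prod_{u'\to o}\zeta_{u'}$, a gate $o$ fed by $u$ contributes to $\zeta_u\partial_uV$ the amount

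$$\chi'(x_u)\,\zeta_o\phi(x_o)\prod_{u'\to o,\ u'\ne u}\zeta_{u'}\chi(x_{u'})\ \ge\ -\eta\,\chi'(x_u).$$

There are at most two such terms. Together with the contribution of $r_j$, they total at least $-1/2$. All of them vanish unless $|x_u|\ge4$, where $|\psi(x_u)|=1$. Hence for every example $(j,y)$,

$$\zeta_u\,\partial_u(V+y\,r_j)\ge\tfrac12|\psi(x_u)|+\mathbf 1[u>k]\,\phi'(x_u)\prod_{u'\to u}|\chi(x_{u'})|. \tag{6}$$

The increment of $\tilde x_u$ is $h_t$ times an average of $\partial_u(P+V+y\,r_j)$. So (6) and (P1) complete the induction.

They also show that from $t_*$ on, every input moves outward at speed at least $1/4$. A gate does the same once its predecessors have $|\tilde x|\ge7$. Each layer therefore reaches level $7$ within 29 units of time after the preceding one.

For $C_H$ large, all nodes reach level $7$ by time $3H/4$. Hence $\zeta_ux_{T,u}\ge H/16=3M$ for all $u$. This gives $r_j(x_T)=\kappa NMa_j$, and so $a_jQ_j\ge\kappa/48$.

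For small $\delta$, (P2) and (P3) now give $\operatorname{sign}(p_j)\,\mathbb EQ_j\ge\kappa/100$ for the unmodified run whenever $|p_j|=U$. Apply Lemma 1. ∎

## D Proof of Theorem 3

Let $\mu$ be the minimum in the theorem. Choose

$$k=\max\{1,\lfloor c_1n\mu^2\rfloor\},\qquad U=C_U\max\Big\{\sqrt{\frac kn},\ \frac k{R\sqrt{KT}}\Big\}.$$

We fix $C_U$ large, then $c_1$ small, and then the constant $C$ of the theorem. The loss will use $N+k\le d$ coordinates. Since

$$\sqrt k\le\max\{\sqrt{c_1},1/C\}\,\frac{R}{\log^{3/2}n},$$

we have $\varrho=2(C_1H)^{3/2}\sqrt k/R\le\eta/2$ and $\upsilon=o(1)$. Thus (4) holds.

If $k\ge2$, then $U=C_U\sqrt{k/n}\le C_U\sqrt{c_1}$, and the right side of (5) is at least $c\sqrt{k/n}\ge c'\mu$. If $k=1$, then $U=o(1)$, and the right side is at least $c\min\{n^{-1/2},R\sqrt{KT}/n\}\ge c'\mu$. It remains to build an amplifier satisfying (P1)–(P3).

**The amplifier.** Give each input a clock $v_j$, whose perturbations are also clipped to $[-\varrho,\varrho]$. Set

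$$P=\sum_{j\le k}\big[v_j+\vartheta(v_j)g(x_j)\big],\qquad\frac1{\vartheta(v)}=1+\log\big(1+e^{(H/8-v)/100}\big).$$

Then

$$0<\vartheta\le1,\qquad0\le\vartheta'\le\vartheta^2/100,\qquad|\vartheta''|\le\vartheta/100.$$

So $P$ has the required regularity, and each clock moves at a speed in $[1,2]$. Moreover, $\vartheta\le2000/H$ on $(-\infty,H/16+1]$ and $\vartheta\ge1/2$ on $[H/8,\infty)$. This gives (P1).

Fix $j$ and drop it from the notation. Let $\langle\cdot\rangle$ denote the average over the perturbations of one step, and put $\theta_t=\langle\vartheta(v_t+\xi^v)\rangle$. On $\mathcal E$ and before escape, all queries have $|x|\le2$. Neither $V$ nor any readout acts on $x$ there, so

$$\begin{aligned}x_{t+1}&=(1+h_t\theta_t)x_t+h_t\big\langle\vartheta(v_t+\xi^v)\,\xi^x\big\rangle+h_t\sqrt k\,m_t,\\ v_{t+1}&=v_t+h_t+h_t\big\langle\vartheta'(v_t+\xi^v)(x_t+\xi^x)^2/2\big\rangle.\end{aligned}\tag{7}$$

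This system involves no other coordinate.

**Proof of (P2).** Condition on the sample, batches and perturbations, with $\mathcal E$ holding. Consider two initial values for which $\nu>t_*$. Let $X_t\le3$ and $Y_t$ be the absolute differences of their $x$- and $v$-coordinates.

Suppose $Y_t\le X_t$, as is true at $t=0$. Since $\log\vartheta$ is $1/100$-Lipschitz, all relevant values of $\vartheta$ are within a factor $1.1$ of the first run's $\theta_t$. By (7),

$$X_{t+1}\ge(1+h_t\theta_t)X_t-0.03\,h_t\theta_tY_t\ge(1+h_t\theta_t/2)X_t,$$

$$Y_{t+1}\le Y_t+0.03\,h_t\theta_t(X_t+Y_t)\le(1+h_t\theta_t/2)X_t.$$

Thus $Y_t\le X_t$ persists. Once $H_t\ge H/4$ we have $\theta_t\ge1/2$, so

$$X_{t_*}\ge e^{(H/4-1)/8}X_0\ge n^3X_0.$$

The non-escaping initial values form a set of diameter at most $3n^{-3}$, which has probability at most $2n^{-2}$. A union bound over $j$ gives (P2).

**Proof of (P3).** Take $p_j=U$; the other case is symmetric. Define

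$$A_t=\prod_{r<t}(1+h_r\theta_r),\qquad W_t=\sum_{r<t}\frac{h_r}{A_{r+1}},$$

$$Z_t=\sum_{r<t}\frac{h_r}{A_{r+1}}\Big[\sqrt k\,(m_r-\bar m)+\big\langle\vartheta(v_r+\xi^v)\,\xi^x\big\rangle\Big].$$

On $\mathcal E$, for $t\le\nu$, equation (7) gives

$$x_t/A_t=x_0+\sqrt k\,\bar m\,W_t+Z_t. \tag{8}$$

Given $S$, the process $Z$ is a martingale. Indeed, $A_{r+1}$ depends only on the past and on the clock perturbations at step $r$.

The function $1/\vartheta$ is $1/100$-Lipschitz and $v_{t+1}-v_t\le2h_t$. Therefore

$$\vartheta(v_{t+1})\le\frac{\vartheta(v_t)}{1-h_t\vartheta(v_t)/50}\le\vartheta(v_t)(1+h_t\theta_t).$$

It follows that $\theta_t/A_t\le1.1\,\vartheta(0)\le C/H$. Also $\sum_th_t\theta_t/A_{t+1}\le1$ by telescoping. Together these give $\sum_th_t^2\theta_t^2/A_{t+1}^2\le C/T$, and hence

$$\mathbb EZ_T^2\le\frac{2H^2}{bT}+\frac{Cs^2}{KT}\le\frac{C\upsilon^2}{C_U^2}.$$

The upper bound on $\vartheta$ gives an absolute $C_3\geq1$ with $A_{t+1}\le C_3$ whenever $H_t\le H/32$. By Chebyshev's and Doob's inequalities, outside an event of probability $C/C_U^2\le\delta$,

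$$\bar m\ge\frac U{2k},\qquad|x_0|+\max_t|Z_t|\le\frac\upsilon{100C_3}.$$

If $H_\nu\ge H/32$, then $\sqrt k\,\bar mW_\nu\ge\upsilon/(64C_3)$, so $x_\nu>0$ by (8). Otherwise $A_\nu\le C_3$, and (8) gives $x_\nu\ge-\upsilon/100$. Since $|x_\nu|\ge1/2$, again $x_\nu>0$. In both cases $a_j=1$. ∎

## E Proof of Theorem 4

Bounding the Gaussian density by its maximum shows that, for $\xi\sim\mathcal N(0,s^2I_m)$ and any $w$,

$$\mathbb P(\|w+\xi\|\le r)\le\Big(\frac{er^2}{ms^2}\Big)^{m/2}\le e^{-m}\qquad\text{if }m\ge21r^2/s^2. \tag{9}$$

**Case 1: $d\ge200R^2$.** Here we hide the whole loss from the perturbed queries. Apply Theorem 3 in dimension $n$, with $\sigma=0$ and steps $(1-\lambda)\gamma_t$. Use Lipschitz constant $c\alpha$ and smoothness $C\log n/((1-\lambda)\tau)$.

This gives a loss $\ell_0$ on which SGD with these steps has gap at least $c_\lambda\alpha^2\tau$. We may assume $w_0=0$ and $\ell_0(0;z)=0$. Extend $\ell_0$ to $\mathbb R^d$ by ignoring the extra coordinates, and put

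$$\ell(w;z)=\big(1-\psi(\|w\|/(\alpha\tau))\big)\,\ell_0(w;z).$$

For small $c$, this loss is $\alpha$-Lipschitz. It is $\beta'$-smooth with $\beta'\tau=O_\lambda(\log n)$, so $\beta'\le\beta$. It equals $\ell_0$ on the ball of radius $2\alpha\tau$ and vanishes outside the ball of radius $3\alpha\tau$.

By (9), each perturbed gradient has expected norm at most $\alpha e^{-d}$. The output of (1) is therefore within $e^{\beta'\tau-d}\alpha\tau=o(\alpha\tau)$, in expectation, of the SGD output with batches $B_t'$. This proves the claim in Case 1.

**Case 2: $d<200R^2$.** Use Appendix C with $k=\lfloor c_1n\rfloor$ and $U=C_U\sqrt{k/n}$, allowing $C_H$ and $c_1$ to depend on $\lambda$. Since $R^2>n\log^3n/200$, a small $c_1$ ensures (4). It also makes the right side of (5) at least $c_\lambda$. We again need an amplifier.

Let $v\in\mathbb R^m$ with $m=\lceil800C_1Hk\rceil$, so that $N+m\le d$. Define

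$$f(x)=x\,|\psi(x/\varrho)|,\qquad g_0(x)=\int_0^x(u-f(u))\,du,\qquad\Theta(v)=\psi\Big(\frac{\|v\|}{\varrho\sqrt k}\Big),$$

$$P=\sum_{j\le k}g(x_j)-\Theta(v)\sum_{j\le k}g_0(x_j).$$

We have $|g_0|\le5\varrho^2$, $|g_0'|\le3\varrho$ and $|g_0''|\le C$. Also $\|\nabla\Theta\|\le C/(\varrho\sqrt k)$ and $\|\nabla^2\Theta\|\le C/(\varrho^2k)$. So $P$ is $C\sqrt k$-Lipschitz and $C$-smooth.

Property (P1) holds because $g_0'(x)$ lies between $0$ and $x$ and vanishes for $|x|\ge3\varrho$, where $3\varrho<1/2$.

In the modified run, replace $\xi^v$ by a fixed vector of norm $4\varrho\sqrt k$ whenever $\|\xi^v\|\le3\varrho\sqrt k$. By (9), this happens with probability at most $e^{-m}\le e^{-2C_1H}$. By induction, $v_t=0$ for all $t$: we have $\Theta=0$ at unperturbed queries, $\Theta=1$ at perturbed ones, and $\nabla\Theta=0$ at both.

On $\mathcal E$ and before escape, each input therefore follows

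$$x_{t+1}=x_t+h_t\big[(1-\lambda)x_t+\lambda\langle f(x_t+\xi^x)\rangle\big]+h_t\sqrt k\,m_t. \tag{10}$$

The function $f$ is nondecreasing, so the distance between two solutions grows by a factor of at least $1+(1-\lambda)h_t$ per step. For $C_H\ge12/(1-\lambda)$, the total factor by step $t_*$ is at least $n^3$. This gives (P2), as in Appendix D.

For (P3), take $p_j=U$. The function $f$ is $C_4$-Lipschitz for an absolute $C_4\ge1$, and $f(\xi^x)=0$ for every clipped perturbation. The bracket in (10) thus equals $\theta_tx_t$, where $\theta_t\in[1-\lambda,C_4]$ is independent of the current batches. The perturbations affect the growth rate but contribute no additive noise.

Hence (8) holds with only the batch term in $Z_t$. Telescoping gives

$$\frac{1-1/A_t}{C_4}\le W_t\le\frac1{1-\lambda},\qquad\mathbb EZ_T^2\le\frac{2H}{(1-\lambda)bT}\le\frac1n.$$

Outside an event of probability $C/C_U^2\le\delta$, we therefore have

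$$\sqrt k\,\bar m\ge\frac{C_U}{2\sqrt n},\qquad|x_0|+\max_t|Z_t|\le\frac{C_U}{8C_4\sqrt n}<\frac14.$$

If $A_\nu\ge2$, then $W_\nu\ge1/(2C_4)$ and (8) gives $x_\nu>0$. If $A_\nu<2$, then (8) gives $x_\nu>-1/2$, which again forces $x_\nu>0$. This proves (P3), and Lemma 2 completes the proof. ∎
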